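# Implementing Full-Information Optima with Virtual Points: Exact Conditions and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The owner of a Q&A site pays in virtual points that cost her nothing, but she observes only which answer was judged best. If she knew every user's ability and could give orders, she would select the best set of contributors for each question and have them work at full effort. Can points buy this *full-information optimum*? We study this question for risk-neutral agents with independent, identically distributed private types, when the site may collect messages before inviting contributions.

We first show that for every continuous objective that is monotone in quality, and with perfect or noisy judging, the optimum can be approached arbitrarily closely in *every* equilibrium. We next characterize exact implementation under smooth noise, a common increasing cost of effort and a strictly increasing objective. Bounded rewards attain the optimum if and only if a selected agent, whatever her ability, has a rival with probability bounded away from zero. The optimum can then be made the only equilibrium outcome. Finally, for smooth noise and regular objectives, we bound the loss from capping rewards at a large level $B$. When the rival condition holds, the loss is zero with common costs and $O(B^{-2})$ with private costs. In general, the corresponding rates are $O(B^{-1})$ and $O(B^{-2/3})$. No mechanism can improve these exponents.

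## 1 Introduction

A question posted on an online forum may be best served by one expert answer, by several answers that corroborate each other, or by no answer at all. Which is the case depends on the abilities of all the users who see the question. The site does not know these abilities, cannot observe effort, and has no numerical measure of quality. It learns only which contribution a possibly unreliable judge preferred. On the other hand, the points it pays are free.

Ghosh and Hummel [5] asked whether such a site can do as well with strategic users as with nonstrategic ones. Their benchmark is the best symmetric strategy, under which each user contributes when her ability exceeds a threshold. They showed that a contest with one reward for the winner and another for all other contributors attains this benchmark when effort is fixed, although it may have other, asymmetric equilibria. When effort is endogenous, the contest fails under perfect rankings, and succeeds under noisy rankings if the marginal cost of effort is small enough.

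A threshold, however, cannot make one user's participation depend on another's ability. In §2 we give an example where independent participation decisions produce no value at all, although coordinated ones do. This paper takes up the question of [5] for the strongest possible benchmark: the utility of a designer who sees all abilities and dictates all actions.

**Our Contributions.** We keep the feedback of [5], so the site learns only the identity of the winner. We let it collect messages, pay the users who send them, and decide whom to invite (§2).

We first show that the full-information optimum can be approached in all equilibria, including mixed and asymmetric ones (Theorem 3.1). This holds for any continuous objective that is monotone in quality, for perfect as well as noisy judges, and even if agents' cost functions are private. The rules of the mechanism use neither the distribution of the noise nor that of the costs.

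Our main result concerns exact implementation (Theorem 4.2). Call the optimum *contested* if, conditional on her ability and on being selected, an agent has a rival with probability bounded away from zero. With smooth noise, common costs and a strictly increasing objective, bounded rewards can attain the optimum if and only if it is contested. In that case it can be made the only equilibrium outcome. The marginal cost of effort need not be small, and the noise may be arbitrarily large.

We then determine how fast the loss vanishes as the cap $B$ on an agent's reward grows (Theorems 5.1 and 5.2). For smooth noise and objectives satisfying a regularity condition, the rates are as follows.

| | Common costs | Private costs |
|---|---|---|
| Contested optimum | $0$ for large $B$ | $B^{-2}$ |
| General optimum | $B^{-1}$ | $B^{-2/3}$ |

The upper bounds hold in every equilibrium of our mechanisms. The lower bounds hold in the best equilibrium of any mechanism. The bottom row is tight for a designer who values only the best answer and pays to read the others. For this designer, a perfect judge permits an equilibrium with loss $O(1/B)$ even with private costs (Proposition 5.1). So noise, which helps the contests of [5], can be strictly harmful when all mechanisms are available.

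### 1.1 Related Work

Besides [5], contests with endogenous entry are studied in [6] and [7]. Agents in these papers decide independently whether to enter. Work on contests with shortlists ([12], [18]) does select the ablest agents, but assumes that the designer can identify them in advance.

Closest to our approach are Fullerton and McAfee [4], who use an auction to select a fixed number of entrants to a research tournament. The mechanism in §3 also sells the right to compete, and the one in §4 gives steeper incentives to agents who claim to be better, as in the auctioning of incentive contracts [10]. The designers in these papers pay real money. Ours has a general objective, wants the number of entrants to depend on the realized abilities, and requires a guarantee in every equilibrium.

The literature on verification ([1], [2], [3], [15]) lets a designer test an individual's claim. Our designer can only compare one strategic agent with another, and both control their quality through hidden effort. Combining rare inefficient events with large stakes is a familiar way to approach efficiency ([11], [16]). Our exact result cannot use such events.

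Three further ideas come from earlier work. Jackson and Sonnenschein [8] obtain honest reports by constraining their distribution across many linked problems. We enforce such a constraint in a single problem by letting one agent bet against another, in the spirit of Ma [13]. Our lower bound for private costs is a quantitative relative of the obstruction to implementation with multidimensional types found by Jehiel and Moldovanu [9].

## 2 Model

There are $n\ge2$ risk-neutral agents. Agent $i$ privately knows her ability $a_i$ and her cost $c_i(e)$ of contributing with effort $e\in[0,1]$. The types $(a_i,c_i)$ are i.i.d. across agents, but an agent's ability and cost may be correlated. We measure ability in percentiles, so $a_i$ is uniform on $[0,1]$.

Costs are nonnegative, nondecreasing, uniformly bounded and uniformly Lipschitz. We choose the unit of points so that each $c_i$ is $1$-Lipschitz with values in $[0,1]$. Let
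$$\gamma=\operatorname{ess\,sup}c_i(1)-\operatorname{ess\,inf}c_i(1).$$
We single out two special cases, in both of which $c$ is a fixed, strictly increasing function.

1. *Common costs:* $c_i=c$, as in [5]. Here $\gamma=0$.
2. *Private entry costs:* $c_i=c+b_i$, where $b_i$ is a nonconstant random number independent of $a_i$.

The quality $q(a,e)\ge0$ of a contribution is continuous and strictly increasing in $a$. It is either strictly increasing in $e$ or independent of $e$. We write $Q(a)=q(a,1)$.

**The Judge.** An anonymous judge names one contribution as the winner. A contribution of quality $q_i$ facing $m$ rivals wins with probability $\pi(q_i,q_{-i},m)$, and a lone contribution always wins. Let $w(q,q')=\pi(q,q',1)$, so that $w(q,q')+w(q',q)=1$, and let
$$W(q)=\int_0^1w(q,Q(a))\,da.$$
We assume that $w$ is nondecreasing in its first argument and continuous off the diagonal, and that $W(Q(a))$ is strictly increasing in $a$. A perfect judge satisfies these assumptions, as does any continuous $w$ that is strictly increasing in its first argument.

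**Definition 2.1.** *The environment is* smooth *if $q$ and $\pi(\cdot,\cdot,m)$, for $m\ge1$, are twice continuously differentiable, and $\partial q/\partial a$, $\partial q/\partial e$ and $\partial\pi/\partial q_i$ are strictly positive.*

An example is $q=a+e$ with a judge who sees qualities perturbed by independent Gaussian noise. In a smooth environment, compactness gives constants $0<\mu\le\bar\mu$ such that the derivatives of $\pi(q(a,e),q_{-i},m)$ in $a$ and in $e$ lie in $[\mu,\bar\mu]$ whenever $m\ge1$.

**Mechanisms.** A mechanism with *cap* $B$ runs as follows.

1. Each agent stays out, for a payoff of zero, or registers and sends a message.
2. The mechanism, possibly at random, invites some registered agents. It may send them further information.
3. Simultaneously, each invited agent declines or contributes with an effort of her choice.
4. The judge names a winner. Each registered agent receives between $0$ and $B$ points, depending on the messages, the mechanism's coins, the set of contributors and the winner.

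An agent's payoff is her points minus the cost of her contribution, if any. The contests of [5] correspond to inviting everyone. We omit the optional rating action of that paper.

**Solution Concept.** An equilibrium is a Bayes-Nash equilibrium, possibly mixed or asymmetric: almost every type of every agent uses only best responses.

**Mechanism Designer's Objective.** As in [5], the designer's utility $V(m,q^1,\dots,q^m)$ depends on the number of contributions and their qualities $q^1\ge\dots\ge q^m$. It is continuous and nondecreasing in the qualities, and may depend on $m$ arbitrarily. Let $\Delta=\max V-\min V$.

Let $V_S(a)$ be the utility when the agents in $S$ contribute with full effort. Let $S^*(a)$ maximize $V_S(a)$, with ties broken by a fixed order on sets. The *full-information optimum* is
$$\mathrm{OPT}=E[V_{S^*(a)}(a)],$$
and the *loss* of an equilibrium is $\mathrm{OPT}-E[V]$.

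To compare this with the benchmark of [5], take $n=2$ and $q=a+e$. Suppose no answer is worth $0$, an uncorroborated answer is worth $-1$, and two answers are worth their lower quality minus $3/2$. Then $\mathrm{OPT}=E(\min(a_1,a_2)-1/2)^+=1/24$. If the agents enter independently with probabilities $p_1$ and $p_2$, then agent 1's mean ability on entering is at most $1-p_1/2$. Hence
$$E[V]\le p_1p_2(1-p_1)/2-p_2(1-p_1)\le0.$$

We will use two properties of the optimal set.

**Lemma 2.1.** *Fix $a_{-i}$. (i) The indicator of $i\in S^*(a)$ is nondecreasing in $a_i$. (ii) The set $S^*(a)$ is the same at all $a_i$ for which $i\notin S^*(a)$.*

*Proof.* Raising $a_i$ weakly raises $V_S$ if $i\in S$ and leaves it unchanged otherwise. The tie-breaking order is fixed. So a set containing $i$ that was preferred to all sets without $i$ remains so, and the ranking among sets without $i$ does not change. □

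Define
$$X_i(r)=\Pr(i\in S^*\mid a_i=r),\qquad Y_i(r)=\Pr(i\in S^*,\ |S^*|\ge2\mid a_i=r).$$
By Lemma 2.1, $X_i$ is nondecreasing.

**Definition 2.2.** *The optimum is* contested *if there is $\rho>0$ such that $Y_i\ge\rho X_i$ almost everywhere, for every $i$.*

The optimum is contested if it never selects exactly one agent, or if it selects everyone above a fixed threshold. It is not contested for the *best-answer objective*, given by $V=q^1-\sigma(m-1)$ for $m\ge1$ and $V=0$ for $m=0$, where $\sigma>0$ is the cost of reading an extra answer.

## 3 Approximate Implementation

We would like to ask each agent for her ability and invite the set that is optimal for the answers. The difficulty is that all agents might shade their claims together. In §3.1 we show how to fix the distribution of each claim. It then suffices to make abler agents claim more, which we do in §3.2.

### 3.1 Equilibrium Analysis

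In a *claim mechanism*, agent $i$ sends a claim $r_i\in[0,1]$ and a *challenge* $J_i\subseteq[0,1]$, which is a finite union of intervals. Invitations depend only on claims and coins, and an invited agent is told nothing else. Points have three parts.

- A *prize*, of absolute value at most $P$, which does not depend on the challenges.
- A *bet*: with $L=2P+2$ and indices taken cyclically, agent $i+1$ pays agent $i$ the amount $L(\mathbf 1\{r_{i+1}\in J_i\}-|J_i|)$.
- A *base reward* of $P+2L+2$.

An agent who declines an invitation gets zero. An absent agent is treated as claiming $0$, issuing an empty challenge and declining.

An agent who registers and does not decline always gets between $2$ and $10(P+1)$ points, which exceeds her cost. We may therefore ignore staying out and declining, and the cap is $10(P+1)$. An action consists of a message and the effort to be used if invited.

We also allow a finite *resolution* $N$. An agent then names one of $N$ equal cells of $[0,1]$, the mechanism secretly draws her claim uniformly from that cell, and challenges are unions of cells. Unless stated otherwise $N=\infty$, meaning that cells are single points.

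**Lemma 3.1** (Calibration). *In every equilibrium of a claim mechanism, the claims are independent and uniform on $[0,1]$.*

*Proof.* Independence follows from the independence of types. Let $\nu$ be the law of $r_i$ and let $d$ be its total variation distance from the uniform law. The supremum of $\nu(J)-|J|$ over allowed challenges is $d$. A challenge affects nothing but the bet, so in equilibrium agent $i$ pays her challenger $Ld$ in expectation.

By a maximal coupling, agent $i$ can make her claim uniform while altering it with probability only $d$. She then pays zero in expectation against every challenge, and the rest of her payoff falls by at most $(2P+1)d$. Since $L>2P+1$, we must have $d=0$. □

The next lemma says that uniform claims which are nearly in the right order are nearly true.

**Lemma 3.2** (Sorting). *Let $(a,r)$ have uniform marginals, let $(a',r')$ be an independent copy, and let $\eta,\epsilon\ge0$. If $\Pr(r>r'+\eta,\ a'>a+\epsilon)=0$, then $|r-a|\le\eta+\epsilon$ almost surely.*

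*Proof.* For almost every $(a,r)$, the event $r'<r-\eta$ almost surely implies $a'\le a+\epsilon$. Comparing probabilities gives $r-\eta\le a+\epsilon$. Likewise, for almost every $(a',r')$, the event $r>r'+\eta$ almost surely implies $a\ge a'-\epsilon$. This gives $a'-\epsilon\le r'+\eta$. □

### 3.2 Implementability

For $\delta\in(0,1/2)$ and $K\ge1$, the *audit mechanism* $\mathcal M_A(\delta,K)$ is the claim mechanism with the following invitations.

- With probability $1-2\delta$, it invites $S^*(r)$.
- With probability $\delta$, it picks an agent $i$ uniformly and invites her with probability $(1+r_i)/2$.
- With probability $\delta$, it holds an *audit*, inviting a uniformly random pair.

Against uniform claims, an agent who claims $r$ is invited with probability
$$x_i(r)=(1-2\delta)X_i(r)+\frac{\delta(1+r)}{2n}+\frac{2\delta}{n},$$
which is positive and strictly increasing. Each contribution earns one point, and the winner $i$ of an audit also earns $nKx_i(r_i)/(2\delta)$. The cap is $O(K/\delta)$.

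**Theorem 3.1.** *The mechanism $\mathcal M_A(\delta,K)$ has an equilibrium. For every $\delta$ and every $\epsilon>0$, all of its equilibria have loss at most $2\delta\Delta+\epsilon$ once $K$ is large enough.*

*Proof.* Existence is proved in the appendix. Fix an equilibrium, let $q_j$ be the quality that agent $j$ produces if invited, and put
$$Z_i(q)=\frac1{n-1}\sum_{j\ne i}E\,w(q,q_j).$$
Audits are independent of claims. By Lemma 3.1, the payoff from claim $r$ and effort $e$ is therefore, up to a constant,
$$x_i(r)\big[1+KZ_i(q(a_i,e))-c_i(e)\big]-g_i(r),\tag{1}$$
where $g_i(r)=L\Pr(r\in J_{i-1})$. So effort maximizes the bracket. Call its value $v_i$. Since $x_i$ is strictly increasing, a type with a strictly higher value makes a weakly higher claim.

Now consider any sequence of equilibria with $K\to\infty$.

*Qualities converge.* Put $q_j^*=Q(a_j)$ and $d_j=E[W(q_j^*)-W(q_j)]\ge0$. For $j\ne i$,
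$$E\,w(q_i^*,q_j)=1-E\,W(q_j)=\tfrac12+d_j.$$
Thus $\sum_iEZ_i(q_i^*)=n/2+\sum_jd_j$, while $\sum_iEZ_i(q_i)=n/2$. Full effort is always available, so $Z_i(q_i^*)-Z_i(q_i)\le1/K$. It follows that $\sum_jd_j\le n/K$.

For $\eta\in(0,1)$ let
$$\omega(\eta)=\inf_{a\ge\eta}\,[W(Q(a))-W(Q(a-\eta))].$$
This is positive, since every interval of length $\eta$ contains one of finitely many fixed intervals of length $\eta/2$. By Markov's inequality,
$$\Pr\big(a_j\ge\eta,\ q_j<Q(a_j-\eta)\big)\le d_j/\omega(\eta)\to0.$$
Hence $q_j-q_j^*\to0$ in probability.

*Claims converge.* We have $Z_i\ge W$ because $q_j\le q_j^*$, and $E[Z_i(q_i^*)-W(q_i^*)]$ is an average of the $d_j$. Also $0\le v_i/K-Z_i(q_i^*)\le1/K$. So $v_i/K-W(Q(a_i))\to0$ in probability.

Take two independent draws $(a,v,r)$ and $(a',v',r')$ for agent $i$. Since $\omega(\eta)>0$,
$$\Pr(r>r',\ a'>a+\eta)\le\Pr(v\ge v',\ a'>a+\eta)\to0.$$
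Conditional on the first draw, $r-a=\Pr(r'<r)-\Pr(a'<a)$. Therefore
$$E(r-a)^+\le\Pr(r>r',\ a'\ge a)\le\eta+o(1).$$
As $\eta$ is arbitrary and $Er=Ea$, we get $E|r-a|\to0$.

Together, these limits give $q_j-Q(r_j)\to0$ in probability. On the first branch of the mechanism, the designer's expected utility is thus $E[V_{S^*(r)}(r)]+o(1)=\mathrm{OPT}+o(1)$. The other branches lose at most $2\delta\Delta$. □

To run $\mathcal M_A$ the designer needs only the rule $S^*$ and a bound on costs, although the $K$ required for a given accuracy depends on the judge. In smooth environments we can be more explicit.

**Corollary 3.1.** *In a smooth environment with $K>1/\mu$, every equilibrium of $\mathcal M_A(\delta,K)$ has full effort and $|r_i-a_i|\le\gamma/(K\mu)$ almost surely.*

*Proof.* The bracket in (1) is strictly increasing in $e$, so effort is full and $v_i=1+KW(Q(a_i))-c_i(1)$. If $a'>a+\gamma/(K\mu)$, then $v'>v$ and so $r'\ge r$. Now apply Lemma 3.2. □

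## 4 Exact Implementation

An exact mechanism cannot hold audits. It must rely on the comparisons that take place inside $S^*(r)$. An agent's claim then determines which rivals she meets, and the value of her ability in that meeting depends on how truthful those rivals are. False claims might therefore sustain one another.

We rule this out by a contraction argument. We choose prizes so that, with common costs, if all claims are within $D$ of the truth then they are within $D/2$ of it.

Assume that the environment is smooth and the optimum is contested. Let $p(x,y)$ be the probability that ability $x$ wins against a nonempty vector $y$ of rival abilities, when all exert full effort. Its derivative $p_1=\partial p/\partial x$ lies in $[\mu,\bar\mu]$. By smoothness, there is $\lambda>0$ such that $\log p_1$ is $\lambda$-Lipschitz in the supremum norm, for every number of rivals.

Suppose agent $i$ claims $r$ and the others make independent uniform claims $y$. Let $T=S^*(r,y)\setminus\{i\}$, and let $\chi(r)$ indicate that $i\in S^*(r,y)$ and $T\neq\emptyset$. Thus $E\chi(r)=Y_i(r)$. Define
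$$u_i(r)=Ke^{4\lambda r}X_i(r),\qquad \beta_i(r)=\frac{u_i(r)}{E[\chi(r)\,p_1(r,y_T)]},\qquad R_i^0(x,r)=\beta_i(r)\,E[\chi(r)\,p(x,y_T)].$$
We set $\beta_i=0$ where $X_i=0$, and also on the null set where $Y_i<\rho X_i$. When $N=\infty$, claims in that null set are not allowed, which does not affect Lemma 3.1. Outside the null set,
$$\beta_i(r)Y_i(r)\ge KX_i(r)/\bar\mu,\qquad\beta_i(r)\le Ke^{4\lambda}/(\mu\rho).\tag{2}$$

The mechanism $\mathcal M_E(K,N)$ is the claim mechanism of resolution $N$ that always invites $S^*(r)$. It pays agent $i$ a prize of $\beta_i(r_i)$ if she wins against at least one rival. Whatever the result, it also pays her
$$t_i(r_i)=\int_0^{r_i}u_i(x)\,dx+E[c_i(1)]\,X_i(r_i)-R_i^0(r_i,r_i).$$
By (2), the cap is $O(K)$.

**Theorem 4.1** (Contraction). *Suppose the environment is smooth, the optimum is contested, and $K>\bar\mu/\mu$. In every equilibrium of $\mathcal M_E(K,N)$, almost surely, all contributors exert full effort and the set of contributors is $S^*(\tilde r)$ for a vector $\tilde r$ satisfying*
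$$\max_i|\tilde r_i-a_i|\le\frac6N+\frac{2\gamma}K.$$
*An equilibrium exists if $N<\infty$ or $\gamma=0$.*

*Proof.* Fix an equilibrium. Claims are uniform by Lemma 3.1. For a function of the claim, we write its argument as a cell $I$ to denote its average over $I$. Call $I$ *idle* for agent $i$ if $X_i(I)=0$. The idle cells form an initial segment of $[0,1]$, of length $\tau_i$ say.

*Step 1: Effort.* By (2), the expected prize from a cell $I$ grows in effort at a rate of at least $K\mu X_i(I)/\bar\mu$. The expected cost grows at a rate of at most $X_i(I)$. So full effort is strictly optimal in every cell that is not idle.

*Step 2: Idle claims.* We put idle claims in order, for the analysis only. If agent $i$'s cell is idle, let $\tilde r_i$ be $\tau_i$ times the percentile of $a_i$ in its distribution conditional on an idle cell. Otherwise let $\tilde r_i=r_i$.

The $\tilde r_i$ are independent and uniform. Idle agents are almost surely uninvited, so applying Lemma 2.1(ii) one coordinate at a time gives $S^*(\tilde r)=S^*(r)$ almost surely. Let
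$$D=\frac1N+\max_i\operatorname{ess\,sup}|\tilde r_i-a_i|.$$
Almost surely, $a_i$ is within $D$ of every point of the cell containing $\tilde r_i$.

*Step 3: Slopes.* Take $y=r_{-i}$ and let
$$R_i(x,s)=\beta_i(s)\,E[\chi(s)\,p(x,a_T)],$$
where $a_T$ lists the rivals' true abilities. For almost every claim $s$, almost surely no member of $T$ is idle. The rivals then exert full effort and satisfy $|a_j-r_j|\le D$.

So, outside a null set of claims, the best payoff of type $(a,c)$ from a cell $I$ is $R_i(a,I)-c(1)X_i(I)$ plus a term that does not depend on her type. Moreover, the Lipschitz property of $\log p_1$ and the definition of $\beta_i$ give
$$KX_i(s)e^{4\lambda s-\lambda D}\ \le\ \partial_xR_i(x,s)\ \le\ KX_i(s)e^{4\lambda s+\lambda D}\qquad\text{if }|x-s|\le D.\tag{3}$$

*Step 4: Contraction.* Take two independent draws $(a,c,\tilde r)$ and $(a',c',\tilde r')$ for agent $i$. We show that the event
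$$\tilde r>\tilde r'+\frac D2+\frac2N,\qquad a'>a+\frac\gamma K\tag{4}$$
has probability zero.

Suppose (4) holds, and let $I$ and $I'$ be the cells containing $\tilde r$ and $\tilde r'$. Idle claims have been put in order, so $I$ is not idle. Neither type prefers the other's actual cell. We add these two incentive constraints, noting that $R_i$ and $X_i$ vanish on all idle cells, to obtain
$$\int_a^{a'}\big[\partial_xR_i(x,I)-\partial_xR_i(x,I')\big]dx\le\gamma\,[X_i(I)-X_i(I')].\tag{5}$$

Let $s\in I$, $s'\in I'$ and $x\in[a,a']$. Then $s-s'>D/2$, and
$$s-D\le a\le x\le a'\le s'+D.$$
So $x$ is within $D$ of both $s$ and $s'$. Also $4\lambda s-\lambda D>4\lambda s'+\lambda D\ge0$ and $X_i(s)\ge X_i(s')$. Hence (3) yields
$$\partial_xR_i(x,s)-\partial_xR_i(x,s')\ge K[X_i(s)-X_i(s')],$$
with strict inequality if $X_i(s)>0$.

Since $I$ is not idle, averaging shows that the integrand in (5) strictly exceeds $K[X_i(I)-X_i(I')]$. As $a'-a>\gamma/K$, this contradicts (5). Lemma 3.2 now gives
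$$D-\frac1N\le\frac D2+\frac2N+\frac\gamma K,$$
so $D\le6/N+2\gamma/K$.

*Step 5: Existence.* The case $N<\infty$ is in the appendix. Let $N=\infty$ and $\gamma=0$, and suppose the other agents claim truthfully, exert full effort and issue empty challenges. Every challenge then earns zero in expectation. By Step 1, the best payoff of ability $a$ from a claim $r$, net of the base reward, is
$$\int_0^ru_i(x)\,dx+\int_r^a\partial_xR_i^0(x,r)\,dx.\tag{6}$$
The derivative $\partial_xR_i^0(x,r)$ lies between $u_i(r)e^{-\lambda|x-r|}$ and $u_i(r)e^{\lambda|x-r|}$. Because $X_i$ is nondecreasing, it is at most $u_i(x)$ for $x>r$ and at least $u_i(x)$ for $x<r$. So (6) is at most $\int_0^au_i$, which the truthful claim attains. □

We can now characterize exact implementation.

**Theorem 4.2** (Characterization). *Suppose the environment is smooth, costs are common, and $V$ is strictly increasing in each quality. The following are equivalent.*

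*(a) Some mechanism with a finite cap has an equilibrium with zero loss.*

*(b) Some mechanism with a finite cap has an equilibrium, and in all its equilibria the contributors are almost surely $S^*(a)$ and exert full effort.*

*(c) The optimum is contested.*

*The implication from (c) to (b) does not require $V$ to be strictly increasing.*

*Proof.* Theorem 4.1 with $N=\infty$ and $\gamma=0$ shows that (c) implies (b). Clearly (b) implies (a).

Assume (a), with cap $B$. If $S\ne S'$, then $V_S-V_{S'}$ is strictly monotone in the ability of any agent who belongs to just one of the two sets. So the optimal set is almost surely unique. Zero loss therefore forces the contributors to be $S^*(a)$ and to exert full effort.

Let agent $i$ with ability $a$ follow her equilibrium plan but use zero effort. She saves $X_i(a)(c(1)-c(0))$ in expectation. Her points can change only if she contributes and has a rival, so she loses at most $BY_i(a)$. Hence (c) holds with $\rho=(c(1)-c(0))/B$. □

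A contributor with no rival has no reason to work. The theorem says that, under its assumptions, this is the only obstacle: private abilities, ordinal feedback and multiple equilibria impose no further restriction.

It also covers the benchmark of [5]. Any threshold $\hat a<1$ is the optimal rule for $V=\sum_k(q^k-Q(\hat a))$, and this optimum is contested. So with smooth noise and common costs, that threshold with full effort can be made the only equilibrium outcome, without the bound on marginal cost in [5, Theorem 4.4].

## 5 Bounded Rewards

We now ask how much a designer loses if she can pay at most $B$ points to each agent. Let $\underline\ell(B)$ be the infimum of the loss over all mechanisms with cap $B$ and all their equilibria. Let $\overline\ell(B)$ be the infimum of the worst equilibrium loss, over those mechanisms with cap $B$ that have an equilibrium. Clearly $\underline\ell\le\overline\ell$. Asymptotic statements refer to $B\to\infty$, with $n$, $V$ and the environment fixed.

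**Definition 5.1.** *Let $\operatorname{gap}(a)=V_{S^*(a)}(a)-\max_{S\ne S^*(a)}V_S(a)$. The objective is* regular *if each $V_S$ is Lipschitz and there is $C$ such that $\Pr(\operatorname{gap}\le t)\le Ct$ for all $t>0$.*

In a smooth environment, the best-answer objective is regular, because its gap is at least the smaller of $\sigma$ and the difference between the top two values of $Q(a_i)$. So is any Lipschitz $V$ whose slope in each quality is bounded away from zero, because each difference $V_S-V_{S'}$ then has such a slope in some coordinate.

**Theorem 5.1** (Upper Bounds). *Suppose the environment is smooth and $V$ is regular.*

*(i) With common costs, $\overline\ell(B)=O(B^{-1})$. If the optimum is contested, $\overline\ell(B)=0$ for large $B$.*

*(ii) For any distribution of costs, $\overline\ell(B)=O(B^{-2/3})$. If the optimum is contested, $\overline\ell(B)=O(B^{-2})$.*

*Proof.* Suppose $S^*(r)$ contributes with full effort and $\max_i|r_i-a_i|\le\epsilon$. By the Lipschitz property, the realized loss is $O(\epsilon)$. It can then be nonzero only if $\operatorname{gap}(a)=O(\epsilon)$, so the expected loss is $O(\epsilon^2)$.

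By Corollary 3.1, the audit mechanism with $K>1/\mu$ therefore has loss $O(\delta+\gamma^2/K^2)$ and cap $O(K/\delta)$. If $\gamma=0$, fix $K$ and take $\delta$ of order $1/B$. In general, take $\delta$ of order $B^{-2/3}$ and $K$ of order $B^{1/3}$.

For a contested optimum, apply Theorem 4.1. Take $N=\infty$ if $\gamma=0$, and otherwise take $K=N$ of order $B$. □

These rates cannot be improved, even by a designer who knows the environment and chooses the equilibrium.

**Theorem 5.2** (Lower Bounds). *(i) For the best-answer objective, with $q$ strictly increasing in effort, common or private entry costs, and any judge, $\underline\ell(B)=\Omega(B^{-1})$.*

*(ii) In a smooth environment with private entry costs, $\underline\ell(B)=\Omega(B^{-2})$ for every regular $V$ for which some $X_i$ is nonconstant on $(0,1)$. For the best-answer objective, $\underline\ell(B)=\Omega(B^{-2/3})$.*

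*Proof.* Fix a mechanism with cap $B$ and an equilibrium with loss $\ell$. Let $S$ be the set of contributors and let $y=\Pr(|S|\ge2)$. For the best-answer objective, $\ell\ge\sigma y$.

(i) Let $\zeta=\min_a[q(a,1)-q(a,1/2)]>0$. The realized loss is at least $\zeta$ unless some contributor exerts effort above $1/2$. So such a contributor exists with probability at least $1-\ell/\zeta$.

No agent gains by switching to zero effort, and doing so costs her at most $By$ points in expectation. Summing over agents,
$$(1-\ell/\zeta)\,(c(1/2)-c(0))\le nBy\le nB\ell/\sigma.$$
This gives $\ell=\Omega(1/B)$.

(ii) The idea is that a noisy judge can barely distinguish an agent with a low cost from a slightly abler agent with a high cost. Below, $C$ denotes constants that do not depend on the mechanism, the equilibrium or $B$.

Let $\epsilon=\Pr(S\ne S^*(a))$. Regularity gives $\epsilon\le Ct+\ell/t$ for all $t>0$, so $\epsilon\le C\sqrt\ell$.

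Fix $i$ with $X_i$ nonconstant. For the best-answer objective, $X_i(a)=a^{n-1}$. Let $U_b(a)$ be the supremum of the payoffs available to agent $i$ with ability $a$ and entry cost $b$. Let $x_b(a)$ be her equilibrium probability of contributing, and $y_b(a)$ her probability of contributing against a rival.

Suppose type $(z,b')$ copies the whole plan of type $(a,b)$, including its effort. Her ability then matters only through the judge, and only when she has a rival. So for almost every $(a,b)$, her payoff has the form $f(z)-(b'-b)x_b(a)$, where
$$f(a)=U_b(a),\qquad|f'|\le CBy_b(a),\qquad|f''|\le CBy_b(a).$$
This has two consequences:
$$0\le U_b(a)-\inf U_b\le CBy_b(a),\tag{7}$$
$$U_{b'}(a+h)+U_b(a-h)\ge2U_b(a)-(b'-b)x_b(a)-CBy_b(a)h^2.$$
Type $(a+h,b)$ can in turn copy type $(a+h,b')$, so
$$U_b(a+h)\ge U_{b'}(a+h)+(b'-b)x_{b'}(a+h).$$
Combining the last two inequalities,
$$(b'-b)\,[x_{b'}(a+h)-x_b(a)]\le U_b(a+h)-2U_b(a)+U_b(a-h)+CBy_b(a)h^2.\tag{8}$$

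Choose $\alpha\in(0,1/5)$ with $X_i(1-2\alpha)>X_i(3\alpha)$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[2\alpha,1-2\alpha]$ and vanishes outside $[\alpha,1-\alpha]$. For $0<h\le\alpha$, integrate (8) against $\phi$. By a change of variables, the second difference of $U_b$ contributes
$$\int_0^1[\phi(a+h)-2\phi(a)+\phi(a-h)]\,[U_b(a)-\inf U_b]\,da,$$
which is at most $CBh^2\int y_b$ by (7).

Choose $b_0<b_1$ such that both $b_i\le b_0$ and $b_i\ge b_1$ have positive probability. Divide by $b'-b$, and average over $b\le b_0$ and $b'\ge b_1$ with their conditional laws. Entry costs are independent of abilities, so replacing $x_b$ and $x_{b'}$ by $X_i$ introduces an error of at most $C\epsilon$, and the average of $\int y_b$ is at most $Cy$. Thus
$$\int\phi(a)\,[X_i(a+h)-X_i(a)]\,da\le C(\sqrt\ell+Byh^2).$$
Since $X_i$ is nondecreasing, the left side is at least $h[X_i(1-2\alpha)-X_i(3\alpha)]$. So there is a constant $C_1$ with
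$$h\le C_1(\sqrt\ell+Byh^2)\qquad\text{for all }h\in(0,\alpha].$$

Taking $h$ small shows that $\ell>0$. If $2C_1\sqrt\ell>\alpha$, then $\ell$ is bounded below by a constant and we are done. Otherwise take $h=2C_1\sqrt\ell$ to get
$$By\sqrt\ell\ge\frac1{4C_1^2}.$$
The bound $y\le1$ gives $\ell=\Omega(B^{-2})$. For the best-answer objective, $y\le\ell/\sigma$ gives $\ell=\Omega(B^{-2/3})$. □

*Perfect and noisy rankings.* The proof of (ii) uses the fact that payoffs are smooth in ability. A perfect judge lets the designer put a kink at the true ability, and this improves the rate.

**Proposition 5.1.** *Suppose $q$ is as in Definition 2.1 but the judge is perfect. For the best-answer objective and any distribution of costs, $\underline\ell(B)=O(B^{-1})$.*

*Proof.* Let $0<\delta\le1/2$. Collect claims, and invite everyone whose claim is at least $1-\delta$ times the highest. Pay each agent $Ar_i^{n-1}$, for a constant $A\ge2^{n-1}$ chosen below. Fine the highest claimant $A/\delta$ if she does not win. Add a base reward as in §3.1, so that the cap is $O(A/\delta)$.

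Suppose the other agents are truthful and exert full effort. A claim $r$ is invited with probability $x(r)=\min\{1,r/(1-\delta)\}^{n-1}$, which is $2^{n-1}$-Lipschitz as a function of $r^{n-1}$. Given ability $a$ and effort $e$, define $z\le a$ by $Q(z)=\max\{q(a,e),Q(0)\}$.

A claim $r\le z$ is fined with probability zero. A claim $r>z$ is fined with probability
$$r^{n-1}-\max\{z,(1-\delta)r\}^{n-1}\ge\delta(r^{n-1}-z^{n-1}).$$
So the claim $z$ is optimal given $e$. Net of the base reward, it yields $Az^{n-1}-x(z)c_i(e)$.

If $z=0$, then $x(z)=0$. If $z>0$, then $q(a,1)-q(a,e)=Q(a)-Q(z)$, so $1-e\le C(a-z)$ for a constant $C$ depending only on $q$. In both cases,
$$x(z)\,(c_i(1)-c_i(e))\le2^{n-1}C\,(a^{n-1}-z^{n-1}).$$
Switching to full effort and the claim $a$ therefore gains at least $[A-2^{n-1}(1+C)](a^{n-1}-z^{n-1})$.

With $A=2^{n-1}(1+C)$, truthful claims and full effort form an equilibrium. The ablest agent always contributes, and the expected number of other contributors is $(n-1)\delta$. The loss is $\sigma(n-1)\delta$, and we take $\delta$ of order $1/B$. □

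For the best-answer objective with private entry costs, the least equilibrium loss is thus $\Theta(B^{-1})$ with a perfect judge and $\Theta(B^{-2/3})$ with any smooth noisy one.

## 6 Discussion

A site that learns only which answer won can use free points to approach what it would achieve with full knowledge and control. Under the assumptions of Theorem 4.2, it can close the gap entirely if and only if the optimal selection gives contributors rivals often enough. Private entry costs reopen the gap under smooth noise, at the rates found in §5.

These conclusions rely on risk neutrality, independent types and a fixed population. The mechanisms reward registration, so they are not protected against false identities, and we have not considered collusion. The uniqueness in Theorem 4.2 concerns contributors and their efforts; messages need not be unique. The exact mechanism also uses the judge's function $\pi$, which the audit mechanism does not. We leave open whether exact implementation is possible without this knowledge, and whether the rate in Proposition 5.1 can be guaranteed in every equilibrium.

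# A Existence of Equilibria

We use the following consequence of Reny [17, Corollary 3.3]. Consider a game with compact convex strategy sets in topological vector spaces, and with bounded payoffs that are quasiconcave in the player's own strategy. It has a pure equilibrium if the sum of payoffs is continuous and the game is *payoff secure*. Payoff security means that at each profile and for each $\epsilon>0$, every player has a strategy earning at least her current payoff minus $\epsilon$ throughout some neighborhood of her opponents' strategies.

We apply this to distributional strategies [14], which are joint laws of type and action with the given type marginal. The type space is compact by the Arzelà–Ascoli theorem. With a compact action space, these strategies therefore form a weakly compact convex set. Payoffs are linear in a player's own strategy, and in an equilibrium almost every type best responds.

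**The Mechanism $\mathcal M_E(K,N)$ with $N<\infty$.** There are finitely many messages, and payoffs are continuous in types and efforts. Expected payoffs are thus continuous in distributional strategies, so an equilibrium exists.

**The Audit Mechanism.** First consider the auxiliary game in which agents choose only efforts, and agent $i$ receives
$$1+\frac K{n-1}\sum_{j\ne i}w(q_i,q_j)-c_i(e_i).$$
The payoffs sum to a constant minus total cost, which is continuous.

For payoff security, replace effort $e$ by $\min\{1,e+\xi\}$, with $\xi$ independent and uniform on $(0,\epsilon/2)$. This loses at most $\epsilon/2$. The resulting quality has no atoms, since it either equals $Q(a_i)$ or varies strictly with $\xi$. As $w$ is continuous off the diagonal, the payoff of the new strategy is continuous in the opponents' strategies. So the auxiliary game has an equilibrium.

Let the agents use these efforts in $\mathcal M_A$. Let $v_i\in[0,K+1]$ be the resulting value of the bracket in (1), and let $G$ be its distribution function. Agent $i$ draws her claim uniformly from $[G(v_i-),G(v_i)]$, which makes $r_i$ uniform on $[0,1]$. Define
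$$U(v)=\int_0^vx_i(G(t))\,dt,\qquad g_i(r)=\max_{0\le v\le K+1}\,[v\,x_i(r)-U(v)].$$
The function $U$ is convex, and $x_i(r_i)$ is a subgradient of $U$ at $v_i$. Hence $v_ix_i(r)-g_i(r)\le U(v_i)$ for all $r$, with equality at $r=r_i$. The prescribed claim and effort therefore maximize (1), provided the challenger generates this $g_i$.

The function $g_i$ is nondecreasing with values in $[0,K+1]\subseteq[0,L]$. Let agent $i-1$ draw $\xi$ uniformly from $[0,L]$ and challenge the interval $\{r:g_i(r)>\xi\}$. Then $L\Pr(r\in J_{i-1})=g_i(r)$, as required. Since claims are uniform, every challenge earns zero in expectation, so this challenge is also a best response. □
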